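# The Limits of Bid Filtering in Simultaneous Multi-Unit Auctions with Cross-Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract**: We ask how many bidders must be remembered when several multi-unit auctions run simultaneously and each bidder may place all-or-nothing bids in several of them, of which at most one may win. For a single auction of $N$ units, Bassamboo, Gupta and Juneja reduced the number of retained bids from $D(N)=\sum_{q\le N}\lfloor N/q\rfloor\sim N\ln N$ to $N$, under both the greedy and the knapsack rule. We show that the bound of $N$ per auction survives cross-bidding under the greedy rule. Under the knapsack rule the whole reduction is lost. For every $N\ge2$, the worst-case number of potential winners per auction tends to exactly $D(N)$ as the number of auctions grows, even if each bidder places only two bids, both for the same quantity. For auctions of possibly unequal sizes with $U$ units in all, the worst case under the knapsack rule lies between $\Omega(U\log U/\log\log U)$ and $U(1+\ln U)$.

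## 1. INTRODUCTION

An auction site often lists many auctions of nearly identical goods at the same time. Buyers on eBay are known to bid across such competing auctions (see Anwar et al. 2006). A site can support this by letting a buyer submit alternative bids in several auctions, with the promise that at most one of them will be accepted. We call this *cross-bidding*. To save memory, and to notify losers early, the site would like to discard every bidder who cannot win whatever bids arrive later. The remaining bidders are the *potential winners*.

Bassamboo, Gupta and Juneja (2001) study potential winners in a single auction of $N$ units. Their coarse filter keeps the best $\lfloor N/q\rfloor$ bids for each quantity $q$, and so holds at most

$$D(N)=\sum_{q=1}^{N}\lfloor N/q\rfloor\le N(1+\ln N)$$

bids. Their refined filter holds at most $N$ bids and applies to a class of rules that includes the greedy and the knapsack rule. They motivate this saving by sites that run many auctions at once, and they leave open how it extends to several items. Adomavicius and Gupta (2005) develop the corresponding notion of live bids for combinatorial auctions. Adomavicius, Gupta and Yang (2019, 2022) treat multi-unit auctions with mutually exclusive bids, with emphasis on computing feedback for bidders.

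Consider $m$ auctions with $U$ units in all. Keeping the $U$ best offers for each auction and each quantity shows that there are at most $U^2$ potential winners. The refined filter suggests that the true bound is $U$. We prove the following.

- Under the greedy rule the bound is indeed $U$ (Proposition 1).
- Under the knapsack rule, $m$ auctions of $N$ units have at most $mD(N)$ potential winners (Theorem 1).
- For no $N\ge2$ can the coefficient $D(N)$ be lowered. With two bids per bidder, $N^{O(\varepsilon^{-1}\log N)}$ auctions suffice to reach $(1-\varepsilon)mD(N)$ (Theorem 2).
- If supplies may be unequal, the knapsack rule can have $\Omega(U\log U/\log\log U)$ potential winners. This is within a factor $O(\log\log U)$ of the upper bound (Theorem 3).

The two lower bounds are our main contribution. They show that, in a large market with cross-bidding, the size of the coarse filter is the best possible. They also separate two rules that obey the same bound in a single auction. We know of no earlier lower bound for this problem that is superlinear in $U$.

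Winner determination under the knapsack rule is here the generalized assignment problem. Dughmi et al. (2025) sparsify a stochastic version of that problem while preserving its value approximately. Albrecht et al. (2016) study kernels for knapsack problems with given capacities. A filter, in contrast, must preserve the exact winners for every vector of capacities that later bidders may leave over.

Section 2 describes the model. Section 3 gives an example and the upper bounds. Section 4 presents the construction and the lower bounds. Section 5 discusses their scope and Section 6 lists open questions. The longer proofs are in the Appendix.

## 2. SIMULTANEOUS AUCTIONS: AN OVERVIEW

Auction $j$ sells $N_j$ identical units, for $j=1,\dots,m$, and $U=\sum_jN_j$. A *bid* names an auction, a positive integer quantity and a positive *value*, which is the total amount offered. A bidder submits finitely many bids on arrival and does not change them. An *allocation* is a set of bids with at most one bid from each bidder and total quantity at most $N_j$ in each auction $j$. It *serves* the owners of these bids, and its *revenue* is the sum of their values.

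Let $S$ be the set of bidders who have arrived. A *future* is any finite set $S^*$ of new bidders. A bidder of $S$ is a *potential winner* under a given rule if, for some future $S^*$, the rule serves her when applied to $S\cup S^*$.

### 2.1 The Greedy Rule

All bids are sorted by decreasing value per unit, with ties settled by a fixed criterion such as arrival time. They are then scanned in this order. A bid is accepted if its owner is not yet served and its auction has enough unsold units.

### 2.2 The Knapsack Rule

This rule selects an allocation of maximum revenue. To settle ties, order all bids by arrival. For distinct sets of bids $X$ and $Y$, write $X\succ Y$ if $X$ has the larger revenue, or if the revenues are equal and $X$ contains the earliest bid of the symmetric difference $X\triangle Y$. This is a linear order, and the comparison depends only on $X\setminus Y$ and $Y\setminus X$. The rule selects the best allocation under $\succ$. Our lower bounds do not depend on how ties are settled.

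## 3. BOUNDING THE SET OF POTENTIAL WINNERS

We begin with an example, which uses the following observation.

**Lemma 1** *Choose residual supplies $0\le r_j\le N_j$. If $S$ has a unique allocation of maximum revenue for these supplies, then every bidder it serves is a potential winner under the knapsack rule.*

**Proof**: For each $j$ with $r_j<N_j$, add a bidder with a single bid, for $N_j-r_j$ units in auction $j$. Give it a value exceeding the sum of all values in $S$. Every optimal allocation accepts all these bids and allocates the remaining units optimally within $S$. □

Take two auctions of two units each. Bidder $a$ offers 20 for one unit in either auction. In auction $j$, bidder $c_j$ offers 2 for one unit and bidder $d_j$ offers 21 for both units. With residual supplies $(2,0)$ the optimum serves $a$ and $c_1$. With $(2,1)$ it moves $a$ to the second auction and serves $d_1$. By symmetry all five bidders are potential winners under the knapsack rule, although only four units are for sale.

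This cannot happen under the greedy rule. The proof adapts the recursion in Lemma 2 of Bassamboo et al. (2001).

**Proposition 1** *Under the greedy rule there are at most $U$ potential winners.*

**Proof**: Let $e_1,e_2,\dots$ be the bids of $S$ in scanning order. Let $x_j(t)$ be the maximum, over all futures, of the number of unsold units in auction $j$ just after $e_t$ is scanned, and put $x_j(0)=N_j$. These are nonnegative integers that do not increase with $t$.

Given a potential winner, let $e_t$ be the first of her bids that is accepted in some future. Suppose it asks for $q$ units in auction $j$, so that $q\le x_j(t-1)$. In every future she is unserved when $e_t$ is scanned. Hence either $e_t$ is accepted or fewer than $q$ units remain, and

$$x_j(t)\le\max\{x_j(t-1)-q,\;q-1\}<x_j(t-1).$$

Different potential winners give different indices $t$, and $\sum_jx_j(0)=U$. □

The bound is attained by $U$ bidders who each bid for one unit. For the knapsack rule we extend the coarse filter. Call a set of bids *coarse* if it has at most one bid from each bidder and, for all $j$ and $q$, at most $\lfloor N_j/q\rfloor$ bids for $q$ units in auction $j$. Let $M(S)$ be the best coarse set of bids of $S$ under $\succ$. Finding it is a weighted bipartite matching problem.

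**Theorem 1** *Under the knapsack rule every potential winner owns a bid in $M(S)$. Hence the number of potential winners is at most*

$$\sum_{j=1}^m D(N_j)\le U(1+\ln U).$$

The proof is the classical alternating path argument for the assignment problem (see, e.g., Shapley 1962).

## 4. LOWER BOUNDS UNDER THE KNAPSACK RULE

We arrange the bidders in long queues. Each queue waits at a *gate auction*, which prefers its earlier members. A member deep in the queue is served at the gate once all her predecessors have been drawn away to *main auctions*. A main auction is made to draw a given bidder by choosing its residual supply suitably and by having her rivals served at their own gates. Those rivals stand at her depth in their queues, and their predecessors are drawn away in turn. The depth falls at each step, so the recursion ends.

### 4.1 The Construction

Fix integers $1=\Delta_0<\Delta_1<\dots<\Delta_I=L$ and $n_1,\dots,n_I\ge2$. The case $I=1$ is enough for Theorem 2. Let $V$ be a finite set of *queues*. Queue $v$ consists of the bidders $(v,1),\dots,(v,L)$, and $\ell$ is the *layer* of $(v,\ell)$. A *channel* is a pair $(i,r)$, where $1\le i\le I$ and $r$ is a residue modulo $\Delta_i$.

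A *layout* consists of the following partitions of $V$, whose parts are called *rows*.

- There is one *gate partition*. The queues in each of its rows carry pairwise distinct positive integer labels. Each row is a gate auction, whose supply is at least its largest label.
- There is one partition for each channel $(i,r)$. Each row has $D(n_i)$ queues, of which $\lfloor n_i/q\rfloor$ carry the label $q$, for $q=1,\dots,n_i$. Each row is a main auction of *group* $i$, with supply $n_i$.

Rows of different partitions are different auctions, and a queue has a separate label in each partition. Put

$$n=\max_i n_i,\qquad \theta_i=(4n^2)^{\,i-I-1},\qquad w_\ell=\Big(\frac{\theta_1}{8n}\Big)^{\ell}.$$

Then $w_1<1$ and

$$\theta_in^2\le\tfrac14,\qquad 2n\,w_{\ell+1}\le\tfrac14\theta_iw_\ell,\qquad \tfrac12\theta_{i+1}>\theta_in^2\ \ (i<I).\tag{1}$$

Bidder $(v,\ell)$ places $I+1$ bids.

- In the gate row containing $v$, where $v$ has label $s$, she offers $s^2+w_\ell$ for $s$ units.
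- For each $i$, in the row of channel $(i,\ell\bmod\Delta_i)$ containing $v$, where $v$ has label $q$, she offers $w_\ell(1+\theta_iq^2)$ for $q$ units.

The recursion is recorded in a tree. The *tree of $(v,x)$* has root $(v,x)$. A node $(u,y)$ does the following for each layer $\ell<y$. Let $i$ be determined by

$$\Delta_{i-1}\le y-\ell<\Delta_i.\tag{2}$$

The node *opens at layer $\ell$* the row of channel $(i,\ell\bmod\Delta_i)$ containing $u$. It receives a new child $(u',\ell)$ for every other queue $u'$ of that row.

We call $(v,x)$ *clear* if different nodes of its tree have their queues in different gate rows. In particular, no queue then occurs twice in the tree.

**Lemma 2** *In any layout, every clear bidder is a potential winner under the knapsack rule.*

### 4.2 Auctions of Equal Size

Let $P(m,N)$ be the largest possible number of potential winners under the knapsack rule in $m$ auctions of $N$ units each. With $I=1$ there is an explicit layout in which every bidder is clear. Each main auction then has $D(N)$ bidders who bid in no other main auction, and the gates are a small fraction of all auctions when $L$ is large.

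**Theorem 2** *Let $N\ge2$.*

*(a) We have $\lim_{m\to\infty}P(m,N)/m=D(N)$. This remains true if every bidder of $S$ places exactly two bids, for the same quantity in two different auctions.*

*(b) If $0<\varepsilon<1$ and $m\ge N^{12(1+\ln N)/\varepsilon}$, then*

$$(1-\varepsilon)\,mD(N)\le P(m,N)\le mD(N).$$

*The lower bound holds with two bids per bidder, possibly for different quantities.*

### 4.3 Bounds in Terms of the Total Supply

Theorem 2(b) yields only $\Omega(U\sqrt{\log U})$ potential winners, because each layer multiplies the size of the tree by $D(N)$. Using several groups slows this growth. By (2), nearby predecessors are drawn away by the low groups, whose auctions can be small. A large auction is opened only on a step that descends many layers.

To keep the total supply low, an auction of group $i$ is reused every $\Delta_i$ layers. Its bidders from earlier layers would then interfere. Rule (2) sends exactly these bidders to higher groups, which value them more.

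**Theorem 3** *There is a constant $c>0$ such that, for every sufficiently large $U$, some market with total supply $U$ has at least*

$$c\,\frac{U\log U}{\log\log U}$$

*potential winners under the knapsack rule. The supplies in this market are unequal, and each bidder places $O(\log\log U)$ bids, all in different auctions.*

## 5. DISCUSSION OF THE SCOPE OF THE BOUNDS

### 5.1 Consequences for Filters

A filter that discards bidders permanently, and must always return an optimal allocation, has to retain every bidder certified by Lemma 1. This holds however much computation it uses. By Theorem 2, there is no constant $C$ for which $CN$ bidders per auction always suffice, even if storage is pooled across auctions. By Theorem 1, keeping the owners of $M(S)$, together with all their bids, is always safe.

### 5.2 Exactness and Bid Values

The lower bounds are worst-case statements about exact winner determination. They use values that decrease geometrically along each queue, and they say nothing about random bids or approximately optimal revenue. The values have short encodings, however. In Theorem 3 they can be scaled to integers of $O(\log^2U)$ bits.

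## 6. CONCLUSION AND OPEN QUESTIONS

Under cross-bidding, the greedy rule keeps the bound of one potential winner per unit. For the knapsack rule, the worst case per auction in a large market is exactly the size of the coarse filter.

We have not closed the factor $\log\log U$ between Theorems 1 and 3. We also do not know whether polynomially many auctions of $N$ units can force $\Omega(N\log N)$ potential winners per auction. Finally, our bidders offer different values in different auctions. The case in which each bidder has a single quantity and a single value for all her auctions remains open.

## 7. APPENDIX

**PROOF of Theorem 1:** Fix a future, let $X$ be the winning allocation, and let $X_S$ be the set of its bids that come from $S$. Write $M=M(S)$. Create $\lfloor N_j/q\rfloor$ *slots* for the bids that ask for $q$ units in auction $j$. Both $X_S$ and $M$ are coarse, so each can be placed injectively in the slots. We do this so that a bid common to both gets the same slot in both placements.

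Regard each bid of $X_S\triangle M$ as an edge between its owner and its slot. Every vertex meets at most one edge from $X_S$ and at most one from $M$.

Suppose that $b\in S$ is served by $X$ but owns no bid in $M$. Then $b$ is an end of a component that is an alternating path. Let $A\subseteq X_S\setminus M$ and $B\subseteq M\setminus X_S$ be the edges of this path, so that $A\ne\emptyset$. Since the path is a whole component, exchanging $A$ and $B$ leaves at most one bid at every bidder and every slot, in both placements. Thus $M'=(M\setminus B)\cup A$ is coarse.

Every slot on the path meets an edge of $A$. Hence $X'=(X\setminus A)\cup B$ uses no more units than $X$ in any auction, and so is an allocation. Now $X\succ X'$ gives $A\succ B$, which gives $M'\succ M$. This contradicts the choice of $M$. The stated bound is the number of slots. □

**PROOF of Lemma 2:** Fix a clear bidder and her tree. We choose residual supplies and an allocation $X$ that serves her, and show that $X$ is the unique optimum. Lemma 1 then applies. The certificate is the usual one from competitive equilibrium (see Bikhchandani and Mamer 1997), with the auctions acting as buyers of bidders.

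*The allocation.* No row is opened twice. Indeed, a row has at least $D(2)=3$ queues, so two openings would produce two nodes with the same queue.

Suppose that node $(u,y)$ opens a row $A$ of group $i$ at layer $\ell$. Let $q$ be the label of $u$ in $A$, and put $\mu=\lfloor n_i/q\rfloor$. Call $(u,\ell)$ the *guest* of $A$. Call the $\mu-1$ children created by this opening whose label in $A$ is $q$ her *companions*. Give $A$ the residual supply $\mu q$, and let $X$ serve the guest and her companions in $A$.

Every node that is not a companion, including the root, is called *parked*. Let $X$ serve it in its gate auction, and set the residual supply of that auction equal to the node's label there. By clearness, no gate auction is used twice. All other auctions get residual supply 0.

Thus $X$ serves exactly the bidders $(u,\ell)$ with $\ell\le y$, for the nodes $(u,y)$. As no queue occurs twice in the tree, each of them is served once, and $X$ is an allocation.

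*The prices.* Assign the price

- $w_\ell(1+\theta_i/2)$ to a guest of layer $\ell$ who is served in group $i$,
- $w_\ell-2w_{\ell+1}$ to a parked node of layer $\ell$,
- $0$ to every other bidder.

The *surplus* of a bid is its value minus the price of its owner. Prices are nonnegative, so the revenue of any allocation is at most its total surplus plus the sum of all prices. Equality holds for $X$, which serves every bidder with a positive price. It therefore suffices to show that, in each auction, the bids of $X$ have strictly larger surplus than any other set of bids that fits in the residual supply. This is trivial when the residual supply is 0.

*Gate auctions.* Let $(u,y)$ be the parked node and $s$ its label. A bid for $s$ units fills the auction and comes from some bidder $(u,\ell)$. Its surplus is less than $s^2$ if $\ell<y$, equal to $s^2+2w_{y+1}$ if $\ell=y$, and at most $s^2+w_{y+1}$ if $\ell>y$.

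Any other set that fits has quantities $s_k\le s-1$ with $\sum_k s_k\le s$. Its surplus is at most

$$\sum_k(s_k^2+w_1)\le s(s-1)+s=s^2.$$

So the bid of $(u,y)$ is strictly best.

*Main auctions.* Let $A,i,\ell,q,\mu$ be as above, and write $w=w_\ell$ and $\theta=\theta_i$. The bids in $A$ come from the bidders $(u',\ell')$ with $u'\in A$ and $\ell'\equiv\ell\pmod{\Delta_i}$.

First let $\ell'<\ell$. The queue $u'$ belongs to a node $(u',y')$ with $y'\ge\ell$, so $y'-\ell'\ge\Delta_i$. By (2), the bidder $(u',\ell')$ is a guest in a group higher than $i$. Her price is at least $w_{\ell'}(1+\theta_{i+1}/2)$, so by (1) her surplus in $A$ is negative.

If $\ell'>\ell$, the surplus is at most the value, which is at most $2w_{\ell+1}$.

If $\ell'=\ell$, there are three possibilities.

| Bidder | Quantity | Surplus in $A$ |
|---|---|---|
| companion | $q$ | $w+w\theta q^2$ |
| guest | $q$ | $w\theta(q^2-\tfrac12)$ |
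| parked child | $s\ne q$ | $w\theta s^2+2w_{\ell+1}$ |

Let $X_A$ be the set of bids of $X$ in $A$. Its surplus exceeds $(\mu-1)w$. Let $Y\ne X_A$ be a set of bids in $A$ with total quantity at most $\mu q$. It has at most $n$ bids, and the squares of their quantities sum to at most $n^2$.

If $Y$ omits a companion, then by (1) its surplus is at most

$$(\mu-2)w+w\theta n^2+2n\,w_{\ell+1}\le(\mu-\tfrac32)\,w,$$

which is less than that of $X_A$.

Otherwise $Y$ contains all the companions. It then omits the guest, since $X_A$ fills the auction. The remaining bids of $Y$ have total quantity at most $q$, and those of parked children have quantities at most $q-1$. By (1), the surplus of these remaining bids is at most

$$w\theta\,q(q-1)+2n\,w_{\ell+1}\le w\theta\,(q^2-\tfrac34),$$

which is less than that of the guest. So $X_A$ is strictly best in this case too. □

**PROOF of Theorem 2:** The upper bounds follow from Theorem 1. For the lower bounds write $D=D(N)$, and take $I=1$, $n_1=N$ and $\Delta_1=L\ge2$. There is then one channel for each layer. Choose a map $\kappa:\mathbb Z_D\to\{1,\dots,N\}$ that takes each value $q$ exactly $\lfloor N/q\rfloor$ times. Let $h=1$ for part (a) and $h=N$ for part (b), and put

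$$V=\{1,\dots,h\}\times\mathbb Z_D^{\,L},\qquad v=(v_0,v_1,\dots,v_L).$$

In the channel of layer $\ell$, a row is obtained by fixing all coordinates except $v_\ell$. The label of $v$ is $\kappa(v_1+\dots+v_L)$, so each row has the required labels.

A gate row is obtained by fixing all coordinates except $v_0$. The gate label of $v$ is $\kappa(v_1+\dots+v_L)$ in part (a) and $v_0$ in part (b). Every auction gets supply $N$. Each bidder places two bids, and in part (a) they are for the same quantity.

Every bidder is clear. Along a path from the root of her tree the layers strictly decrease, and a step to layer $\ell$ changes coordinate $\ell$ and no other. Comparing the coordinates $1,\dots,L$ of a node with those of the root therefore reveals both the layers visited and the child chosen at each step. So different nodes differ in these coordinates, and lie in different gate rows.

By Lemma 2, this market has $hLD^L$ potential winners. It has

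$$m_0=D^L+hLD^{L-1}$$

auctions. Take $\lfloor m/m_0\rfloor$ disjoint copies and leave the remaining auctions without bids. For $m\ge m_0$ this gives

$$P(m,N)\ge(m-m_0)\,\frac{D}{1+D/(hL)}.\tag{3}$$

Part (a) follows by letting first $m$ and then $L$ tend to infinity.

For part (b), take $L=\lceil2(1+\ln N)/\varepsilon\rceil\le3(1+\ln N)/\varepsilon$. Then $D/(NL)\le\varepsilon/2$. Since $N\le D\le N^2$, we have $m_0\le(L+1)D^L\le N^{3L}$. Also $2/\varepsilon\le L\le N^L$. The hypothesis gives $m\ge N^{4L}$, and hence $m_0\le\varepsilon m/2$. By (3),

$$P(m,N)\ge(1-\varepsilon/2)^2\,mD\ge(1-\varepsilon)\,mD.\qquad\square$$

**PROOF of Theorem 3:** Let $I$ be the largest integer with $12\cdot2^{10I2^I}\le U$. Put

$$L=2^I,\qquad\Delta_i=2^i,\qquad n_i=2^{I2^i},\qquad D_i=D(n_i),\qquad\tau=2^{5IL}.$$

Thus $U\ge12\tau^2$. Since $D_i\le n_i^2$, we have $\prod_iD_i\le2^{4IL}\le U/12$. Let $|V|$ be the largest multiple of $\prod_iD_i$ not exceeding $U/3$. Then

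$$|V|\ge U/4\ge3\tau^2.\tag{4}$$

Each gate row is a single queue, with label 1 and supply 1. For each channel $(i,r)$, independently, choose a uniformly random partition of $V$ into rows of size $D_i$, and label each row in any admissible way.

*The total supply.* For $1\le k\le a$, each of the $2^{k-1}$ integers $q\in(2^{k-1},2^k]$ contributes at least $2^{a-k}$ to $D(2^a)$. Hence $D(2^a)\ge a2^{a-1}$, and so $n_i/D_i\le2/(I2^i)$. The total supply is

$$|V|\Big(1+\sum_{i=1}^I\Delta_i\frac{n_i}{D_i}\Big)\le3|V|\le U.$$

Any remaining units are placed in an auction without bids.

*The size of a tree.* By (2), a step that descends $d$ layers uses a group $i$ with $2^{i-1}\le d$. It therefore has fewer than $D_i\le2^{4Id}$ possible outcomes. A path from the root descends fewer than $L$ layers in all, and there are at most $2^L$ possible sets of layers visited. So every tree has at most $2^L2^{4IL}\le\tau$ nodes.

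*The probability of being clear.* We use the standard exposure argument for random configurations (see Bollobás 1980). Fix a bidder and generate her tree, revealing each opened row one queue at a time. Stop if a queue occurs for the second time.

We claim that, until then, whenever a node $(u,y)$ opens a row, $u$ lies in no previously revealed row of that channel. A revealed row containing $u$ must be the row that created this node, or a row that this node opened earlier. The former has a channel of the form $(i',y\bmod\Delta_{i'})$. The rows opened by the node have channels $(i,(y-d)\bmod\Delta_i)$, where $\Delta_{i-1}\le d<\Delta_i$ and each $d$ occurs once. All these channels are different, which proves the claim.

Consequently, each newly revealed queue is uniformly distributed over the queues not yet placed in a row of the current channel. There are at least $|V|-\tau$ of these, and at most $\tau$ of them have already occurred in the tree. By (4), the probability that the process stops at a repetition is at most

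$$\frac{\tau^2}{|V|-\tau}\le\frac12.$$

As gate rows are single queues, each bidder is clear with probability at least $1/2$.

Some layout therefore has at least $L|V|/2\ge LU/8$ clear bidders, and by Lemma 2 they are all potential winners. The choice of $I$ gives

$$I\le\log_2\log_2U,\qquad\log_2U<4+20(I+1)L.$$

Hence $L=\Omega(\log U/\log\log U)$, and each bidder places $I+1=O(\log\log U)$ bids. Finally, multiplying all values by $(8n/\theta_1)^{L+1}$ makes them integers of $O(I^2L^2)=O(\log^2U)$ bits, as stated in Section 5.2. □

## 8. REFERENCES

ADOMAVICIUS, G. AND A. GUPTA. 2005. Toward Comprehensive Real-Time Bidder Support in Iterative Combinatorial Auctions. *Information Systems Research* **16** (2): 169-185.

ADOMAVICIUS, G., A. GUPTA AND M. YANG. 2019. Designing Real-Time Feedback for Bidders in Homogeneous-Item Continuous Combinatorial Auctions. *MIS Quarterly* **43** (3): 721-743.

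ADOMAVICIUS, G., A. GUPTA AND M. YANG. 2022. Bidder Support in Multi-item Multi-unit Continuous Combinatorial Auctions: A Unifying Theoretical Framework. *Information Systems Research* **33** (4): 1174-1195.

ALBRECHT, C., F. GURSKI, J. RETHMANN AND E. YILMAZ. 2016. Knapsack Problems: A Parameterized Point of View. arXiv:1611.07724.

ANWAR, S., R. MCMILLAN AND M. ZHENG. 2006. Bidding Behavior in Competing Auctions: Evidence from eBay. *European Economic Review* **50** (2): 307-322.

BASSAMBOO, A., M. GUPTA AND S. JUNEJA. 2001. Efficient Winner Determination Techniques for Internet Multi-Unit Auctions. In *Towards the E-Society: E-Commerce, E-Business, and E-Government*, Chapter 30. Kluwer.

BIKHCHANDANI, S. AND J. W. MAMER. 1997. Competitive Equilibrium in an Exchange Economy with Indivisibilities. *Journal of Economic Theory* **74** (2): 385-413.

BOLLOBÁS, B. 1980. A Probabilistic Proof of an Asymptotic Formula for the Number of Labelled Regular Graphs. *European Journal of Combinatorics* **1** (4): 311-316.

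DUGHMI, S., Y. H. KALAYCI AND X. LIU. 2025. Near-Optimal Sparsifiers for Stochastic Knapsack and Assignment Problems. arXiv:2512.01240.

SHAPLEY, L. S. 1962. Complements and Substitutes in the Optimal Assignment Problem. *Naval Research Logistics Quarterly* **9** (1): 45-48.
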